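# Mediated Persuasion Can Require Arbitrarily Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kosenko's model of mediated persuasion, a sender chooses an experiment and a mediator simultaneously chooses a garbling of it. We ask how many signals the mediator needs before any pure-strategy equilibrium can influence the receiver's action. With two states and two actions, two signals suffice whenever influence is possible at all. With two states, three actions and state-dependent preferences, there is no bound: for each $N\ge3$ there is an open set of games in which the least sufficient number is $N$. We compute this number exactly for an explicit family, which includes a game that requires a continuum of signals. With a fourth action, the same threshold decides whether the receiver can benefit from mediation. Finally, the two-state, three-action games in which influence is possible do not form a semialgebraic set, so no finite system of polynomial conditions characterizes them.

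**JEL Classification:** C72, D82, D83.

**Keywords:** persuasion, intermediation, garbling, signal spaces, revelation principle.

## 1 Introduction and Literature Setting

How many grades does a rating agency need before its ratings can matter? We study this question in the mediated persuasion (MP) game of Kosenko (2020). A sender designs evidence about a state, and a mediator simultaneously designs a procedure that turns evidence into a signal. A receiver observes both designs and the signal, and then acts.

Kosenko fixes the signal spaces in advance and carries out the equilibrium analysis with two states and two signals. He notes that this loses generality, and shows by example that a third signal can enlarge the set of feasible beliefs. He closes by proposing a characterization of equilibrium outcomes in terms of concavifications and regions of convexity. One might hope that a few more signals would remove the loss of generality, and that such a characterization would then hold for every larger signal space. We show that this is impossible.

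Call a pure-strategy equilibrium *influential* if the receiver sometimes departs from the action she would take at the prior. Our first contribution is a lower bound on the number of signals that influence requires.

- For a family of games with two states and three actions, we find the exact number of signals needed for an influential equilibrium to exist. It grows like $1/\varepsilon$ as one payoff approaches to within $\varepsilon$ of a critical value. At that value a continuum of signals suffices and countably many do not (Theorem 3.1).
- Every $N\ge3$ is the exact requirement on an open set of games. With four actions, the games can be chosen so that the receiver obtains less than 1% of the value of full information under Bayesian persuasion (BP), nothing under MP with fewer than $N$ signals, and more than 11% in an MP equilibrium with $N$ signals (Theorem 3.2).
- With two states, three actions are the fewest for which this can happen. If there are two actions and an influential equilibrium exists, then one exists with two signals (Theorem 3.3).

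Our second contribution concerns the form that a characterization can take. The boundary of the region where influence is possible involves a logarithm. Hence no finite system of polynomial conditions on payoffs and beliefs describes that region (Theorem 3.4).

The sender in our examples cares about the state. The examples therefore belong to Kosenko's general environment, but not to his "canonical" class of monotone step utilities.

In the closest models, few signals suffice. Kamenica and Gentzkow (2011) show that an unmediated sender needs no more signals than there are states. Arieli, Babichenko and Sandomirskiy (2022, Corollary 3.3) obtain the same bound for the sender's optimum when a single mediator moves *after* the sender, and show that it can fail with two mediators. They also remark that Kosenko's simultaneous game can be analyzed comprehensively only with binary states and signals. Koessler, Laclau and Tomala (2022) study the role of message spaces when several designers produce information. Le Treust and Tomala (2019) and Tsakas and Tsakas (2021) study persuasion through an exogenous garbling.

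The nearest antecedent of our construction is Perez-Richet and Skreta (2018, 2022). There a designer commits to a test whose input an agent can falsify. Observable falsification changes the meaning of the grades, and the optimal test uses a continuum of grades to make the agent indifferent over a range of manipulations. We borrow this idea of graded deterrence. In their problem, rich signals are needed for optimality, and a three-grade test already performs well. In ours the mediator must best respond to the sender, and rich signals are needed for any influence at all. The lower bound comes from playing off two kinds of deviation against each other. These are the "natural" and "perverse" experiments that make up the two wings of Kosenko's feasible set.

## 2 Environment

There are two states, $0$ (bad) and $1$ (good), with a full-support prior $\beta_0$. The receiver has a finite action set $A$, and player $i\in\{S,M,R\}$ has utility $\tilde u^i(\omega,a)$.

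The sender chooses an experiment $X=(X_0,X_1)$, where $X_\omega$ is a distribution on a finite set $E$ of *realizations*. Simultaneously, the mediator chooses a garbling $\Sigma:E\to\Delta(S)$. The set $S$ of *signals* is finite, countable, or equal to $[0,1]$. Both $E$ and $S$ have at least two elements. Our lower bounds hold for every size of $E$, and our constructions use two realizations. Kosenko's convention $|A|\ge|S|=|E|$ can therefore be met for finite $S$ by adding strictly dominated actions.

The receiver observes $X$, $\Sigma$ and the signal, and takes an optimal action. She breaks ties in the sender's favor, and breaks any remaining ties by a fixed order on $A$. An *equilibrium* is a pair $(X,\Sigma)$ of mutual best responses, given this behavior. As in Kosenko (2020), strategies are pure.

**Definition 1.** The *default action* $a^0$ is the action taken at the prior. An equilibrium is *influential* if some other action is taken with positive probability.

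We describe a signal by its probabilities $(q,p)$ in states $0$ and $1$, and call $p/q$ its *ratio*. Realizations are described in the same way. We ignore signals and realizations of probability zero. When $S=[0,1]$, the numbers $q$ and $p$ are densities and "every signal" means almost every signal.

The receiver's action depends only on the ratio, and each action is taken on an interval of ratios. The *pool* of a set of signals is the sum of their vectors $(q,p)$. Merging signals that lead to the same action does not change that action.

We measure payoffs net of the default action. A signal $(q,p)$ that leads to action $a$ contributes

$$\beta_0(0)\,[\tilde u^i(0,a)-\tilde u^i(0,a^0)]\,q+\beta_0(1)\,[\tilde u^i(1,a)-\tilde u^i(1,a^0)]\,p$$

to player $i$'s payoff. A game is thus described by one linear form in $(q,p)$ for each player and each non-default action.

**Observation 1.** The sender and the mediator have nonnegative payoffs in every equilibrium, since each can make the signal uninformative. In an equilibrium that is not influential, all three payoffs are zero.

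### 2.1 Building Intuition: A Cautious Rating Agency

The receiver is an investor who can buy, hold or sell. In the four-action version she can also exit.

**Definition 2.** A *rating game* has the following net payoffs, up to a positive rescaling for each player.

| | Receiver | Sender | Mediator |
|---|---|---|---|
| buy | $p-\lambda_2q$ | $p-\kappa q$ | $p-q/b$ |
| hold | $0$ | $0$ | $0$ |
| sell | $r_1(\lambda_1q-p)$ | $-k_0q-k_1p$ | $-c_0q-c_1p$ |
| exit (optional) | $r_1(\lambda_1q-p)+r_0(\lambda_0q-p)$ | $-d_0q-d_1p$ | $-c_0'q-c_1'p$ |

Here $r_0,r_1>0$, all of $c_\omega,c'_\omega,d_\omega$ exceed $1$, and

$$\lambda_1\in[0.49,0.51],\qquad \lambda_2\in[1.2,1.4],\qquad b\in[0.08,0.12],$$
$$\kappa\in(0,0.2],\qquad k_0\in[0,0.1],\qquad k_1\in(0,1].$$

If exit is available, then $\lambda_0\in(0,0.1]$. If it is not, we set $\lambda_0=0$.

Given the tie-breaking rule, the receiver buys at ratios in $[\lambda_2,\infty]$, holds on $[\lambda_1,\lambda_2)$, sells on $[\lambda_0,\lambda_1)$ and exits below $\lambda_0$. Write

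$$v=1-b,\qquad \theta=\frac1{\lambda_1}-1.$$

The parameter ranges give $v\ge0.88$ and $0.96<\theta<1.05$, and hence

$$\lambda_2<\lambda_1+\theta=1+(1-\lambda_1)\theta,\tag{1}$$
$$\lambda_2-1<v(1-\lambda_1),\tag{2}$$
$$\bigl(1+\lambda_1^2-\kappa(1+\lambda_1)\bigr)v\ \ge\ 0.88\,(1.24-1.51\kappa)\ >\ 1-\kappa,\tag{3}$$
$$1+\theta/v<3,\qquad (1-\kappa)v/\theta>0.6.\tag{4}$$

We first describe the argument informally. The mediator dislikes sales, and is willing to see a purchase only at a ratio of at least $1/b$. It will turn out that in an influential equilibrium the sender's best evidence has exactly this ratio. The sender would like to make his evidence more accurate, because he loses from purchases in the bad state.

He is deterred by unfavorable ratings that lead to holding in equilibrium, but would lead to a sale if the evidence behind them were more accurate. Each such rating triggers a sale at one particular level of accuracy. With few ratings, the punishment is a step function with few steps. It can cover the sender's gain only by coming early, so the unfavorable ratings must be quite informative.

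But informative ratings invite a second deviation. By reversing the meaning of his evidence, the sender can turn them into good news. A finer scale deters the first deviation while offering less to the second.

## 3 Two States and Many Signals

### 3.1 Computing the Sender's Deviations

We begin by showing that all influential equilibria of a rating game have the same form.

**Proposition 1.** *In an influential equilibrium of a rating game, the receiver only buys or holds, $X_0(e)\ge bX_1(e)$ for all $e\in E$, and every signal that leads to buying has ratio $1/b$.*

*Proof.* Let $(q_B,p_B)$, $(q_H,p_H)$ and $(q_L,p_L)$ be the pools of the signals that lead to buying, to holding, and to selling or exiting.

*Step 1: the receiver only buys or holds.* Suppose that $(q_L,p_L)\ne0$. Let the mediator use two signals. The first carries a fraction $1-\gamma$ of the buy pool, and the second carries everything else. Take the least $\gamma\in[0,1]$ for which the second signal has ratio at least $\lambda_1$. Its ratio is at most $1$, so it leads to holding. If $\gamma>0$, then

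$$\gamma(p_B-\lambda_1q_B)=(\lambda_1q_H-p_H)+(\lambda_1q_L-p_L)\le q_L.$$

In either case the mediator gives up $\gamma(p_B-q_B/b)\le q_L$ on purchases. She saves more than $q_L$ on sales and exits, so the deviation is profitable, a contradiction.

The buy pool is therefore nonzero. By Observation 1, $q_B\le bp_B\le b$, so $q_H\ge v$. The sender's payoff is

$$U=p_B-\kappa q_B=1-\kappa-(p_H-\kappa q_H)\le1-\kappa-(\lambda_1-\kappa)q_H.\tag{5}$$

*Step 2: the hold pool has ratio above $\lambda_1$.* Otherwise every hold signal has ratio exactly $\lambda_1$. Let the sender deviate to

$$X_0'=X_1,\qquad X_1'=\lambda_1X_1+(1-\lambda_1)X_0.$$

A signal $(q,p)$ becomes $(p,\lambda_1p+(1-\lambda_1)q)$. All ratios are now at least $\lambda_1$, so no signal contributes negatively to his payoff. The former hold signals have ratio $\lambda_1+\theta$ and lead to buying, by (1). They yield $(\lambda_1^2+1-\lambda_1-\kappa\lambda_1)q_H$. By (5), his gain is at least

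$$\bigl(1+\lambda_1^2-\kappa(1+\lambda_1)\bigr)q_H-(1-\kappa),$$

which is positive by (3). This is a contradiction.

*Step 3: no realization has ratio above $1/b$.* Suppose that $e^+$ does. Then some realization $e^-$ has ratio below $1$. The buy pool has ratio at least $1/b>\lambda_2$, and the hold pool has ratio in $(\lambda_1,1)$. The mediator can thus merge each pool into one signal and move small amounts between the two without changing the receiver's actions.

She gains by moving mass of $e^+$ to the buy pool, and by moving mass of $e^-$ to the hold pool. So in equilibrium $e^+$ produces only buy signals and $e^-$ produces only hold signals. The receiver can tell these two realizations apart without error.

Put $\rho=(\lambda_2-1)/(\lambda_2-\lambda_1)$. By (2), $\rho<v\le q_H$. Let the sender produce $e^-$ with probabilities $(\rho,\lambda_1\rho)$ and $e^+$ otherwise. The resulting ratios are $\lambda_1$ and $\lambda_2$, so he obtains $1-\kappa-(\lambda_1-\kappa)\rho$. By (5) this exceeds $U$, a contradiction.

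Thus $X_0\ge bX_1$, and every signal has $q\ge bp$. Each buy signal contributes at most zero to the mediator's payoff. By Observation 1 each contributes exactly zero, and so has ratio $1/b$. ∎

Fix an influential equilibrium. By Proposition 1, $Z=(X_0-bX_1)/v$ is a distribution on $E$. Put $P=\Sigma X_1$ and $Q=\Sigma Z$. All equilibrium ratios are positive, so $Q$ has a density with respect to $P$. We write this density as $1+t$, where $\int t\,dP=0$.

For any $(x,y)\in[0,1]^2$, the sender can use $xX_1+(1-x)Z$ in state $0$ and $yX_1+(1-y)Z$ in state $1$. Per unit of $P$-mass, a signal then has

$$q=1+(1-x)t,\qquad p=1+(1-y)t.\tag{6}$$

The equilibrium itself is $(x,y)=(b,1)$. Its buy signals have $t=-1$. Its hold signals have $\lambda_1\le1/(1+vt)<\lambda_2$, which by (2) implies

$$\lambda_1-1<t\le\theta/v.\tag{7}$$

If $\delta>0$ is the $P$-mass of the buy signals, the sender's equilibrium payoff is $U=\delta(1-\kappa b)$.

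**Definition 3.** A *warning* is a hold signal with $t>\theta$. Its *trigger* is $z=\theta/t\in[v,1)$. We write $W$ for the set of warnings and $D=\int_Wt\,dP$.

The number of warnings will enter through the quantities

$$L_n=n\bigl(v^{-1/n}-1\bigr),\qquad L_\infty=\ln(1/v).$$

Expanding the exponential gives $L_n=\sum_{j\ge1}L_\infty^j/(j!\,n^{j-1})$. So $L_n$ decreases strictly to $L_\infty$, and $L_n-L_\infty\sim L_\infty^2/(2n)$.

**Proposition 2.** *Suppose that a rating game has an influential equilibrium. Then $|S|\ge3$ and*

$$\kappa\bigl[(1-\kappa)b+(1-\lambda_0)\theta L_n\bigr]\le(k_1+3k_0)(1-\kappa b+k_0+\lambda_0k_1),\tag{8}$$

*where $n=|S|-2$ if $S$ is finite and $n=\infty$ otherwise. If (8) holds with equality for $n=\infty$, then $S$ is uncountable.*

*Proof.* Let $G(w)$ be the $P$-mass of the warnings with trigger $z<w$.

*Natural deviations.* Take $(x,y)=(1-w,1)$ with $w\in[v,1]$, so that $(q,p)=(1+wt,1)$. The buy signals still lead to buying, and now yield $U+\delta\kappa(w-v)$. A hold signal has $q<3$ by (4) and (7), so it does not lead to exit. It leads to a sale exactly when $wt>\theta$, that is, when it is a warning with $z<w$. A sale costs the sender at most $k_1+3k_0$ per unit of $P$-mass, and the other hold signals contribute nonnegatively. Therefore

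$$G(w)\ge C(w-v)\quad\text{for all }w\in[v,1],\qquad\text{where } C=\frac{\delta\kappa}{k_1+3k_0}.\tag{9}$$

*A perverse deviation.* Take $(x,y)=(1,\lambda_0)$, so that $(q,p)=(1,1+(1-\lambda_0)t)$. The buy signals now have ratio $\lambda_0$. They lead to selling and cost $\delta(k_0+\lambda_0k_1)$. By (7), all hold signals have ratio above $\lambda_1$ and contribute nonnegatively. By (1), the warnings lead to buying. A warning with trigger $z$ yields

$$f(z)=1-\kappa+(1-\lambda_0)\theta/z$$

per unit of $P$-mass. Therefore

$$\int_Wf(z)\,dP=(1-\kappa)P(W)+(1-\lambda_0)D\le\delta(1-\kappa b+k_0+\lambda_0k_1).\tag{10}$$

*Counting signals.* By (9), there is at least one warning. By (7), $P(W)\ge vD/\theta$, so (4) and (10) give $1.5D\le1.2\delta$. In particular $D<\delta$. The buy signals and the warnings together contribute $D-\delta<0$ to $\int t\,dP=0$, so some signal is of neither kind. Thus $|S|\ge3$, and if $S$ is finite there are at most $|S|-2$ warnings.

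*Combining the constraints.* The function $f$ is positive and strictly decreasing. By Fubini's theorem,

$$\int_Wf(z)\,dP=f(1)G(1)+\int_v^1|f'(w)|\,G(w)\,dw.\tag{11}$$

The right side is increasing in $G$. Substituting (9) gives

$$\int_Wf(z)\,dP\ge C\int_v^1f(z)\,dz=C\bigl[(1-\kappa)b+(1-\lambda_0)\theta L_\infty\bigr].$$

Together with (10), this is (8) for $n=\infty$. Equality forces $G(w)=C(w-v)$ almost everywhere. The triggers are then uniformly distributed, and $S$ is uncountable.

Now let $S$ be finite. List the distinct triggers as $z_1<\dots<z_m$, where $m\le n$, and put $z_{m+1}=1$. By (9), $z_1=v$. On $(z_i,z_{i+1}]$ the function $G$ is constant, so it is at least $C(z_{i+1}-v)$ there. Hence $G$ lies above the corresponding function for the measure that puts mass $C(z_{i+1}-z_i)$ at each $z_i$. By (11),

$$\int_Wf(z)\,dP\ge C\sum_{i=1}^mf(z_i)(z_{i+1}-z_i)=C\Bigl[(1-\kappa)b+(1-\lambda_0)\theta\sum_{i=1}^m\Bigl(\frac{z_{i+1}}{z_i}-1\Bigr)\Bigr].$$

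The quotients $z_{i+1}/z_i$ have product $1/v$. By the inequality of arithmetic and geometric means, the last sum is at least $L_m\ge L_n$. Together with (10), this proves (8). ∎

### 3.2 An Example Where Many Signals Restore Influence

The equality case of the last step suggests placing the triggers in geometric progression. We now check that this deters every deviation.

**Proposition 3.** *Consider a rating game, and let $n\in\{1,2,\dots,\infty\}$ satisfy*

$$\kappa\bigl[(1-\kappa)b+\theta L_n\bigr]\le k_1(1-\kappa b).\tag{12}$$

*Suppose that $|S|\ge n+2$ if $n$ is finite, and that $S=[0,1]$ if $n=\infty$. Then there is an influential equilibrium in which the receiver buys with probability at least $1/7$ in the good state.*

*Proof.* We construct a distribution $P$ on $S$ and a function $t$. All masses are proportional to a number $\delta>0$, which is chosen so that they sum to one. There are three kinds of signal.

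1. The *top signal* has mass $\delta$ and $t=-1$.
2. For finite $n$, put $z_i=v^{1-(i-1)/n}$ for $i=1,\dots,n+1$. Warning $i\le n$ has mass $(\delta\kappa/k_1)(z_{i+1}-z_i)$ and $t=\theta/z_i$. For $n=\infty$, the warnings are the points $z\in[v,1)$, with density $\delta\kappa/k_1$ and $t=\theta/z$.
3. The *neutral signal* has mass $6(\delta-D)$ and $t=1/6$.

The warnings have $P(W)=\delta\kappa b/k_1$ and $D=\delta\kappa\theta L_n/k_1$. So (12) says that

$$(1-\kappa)P(W)+D\le\delta(1-\kappa b).\tag{13}$$

In particular $D<\delta$, and the neutral signal has positive mass. Since $P(W)\le D/\theta\le6D$, we have $1=\delta+P(W)+6(\delta-D)\le7\delta$. By construction, the mass of warnings with trigger below $w$ satisfies

$$k_1G(w)\ge\delta\kappa(w-v)\quad\text{for all }w\le1.\tag{14}$$

Finally $\int t\,dP=0$, so $Q=(1+t)P$ is a probability distribution.

Fix two realizations $e_H$ and $e_L$. The mediator maps $e_H$ to $P$ and every other realization to $Q$. The sender produces $e_H$ with probability $b$ in state $0$ and probability $1$ in state $1$, and produces $e_L$ otherwise. The top signal has ratio $1/b$ and leads to buying. Every other signal has ratio $1/(1+vt)\in[\lambda_1,1)$ and leads to holding. The sender obtains $U=\delta(1-\kappa b)$, and the mediator obtains $0$.

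Against this experiment, every garbling produces only signals with $q\ge bp$. The mediator therefore cannot obtain more than $0$.

Against this garbling, an experiment matters only through the probabilities $x$ and $y$ of $e_H$ in states $0$ and $1$, and (6) applies. The neutral signal always has ratio in $[6/7,7/6]$, so it always leads to holding. A warning always has ratio at least $1/(1+t)>1/3$, so it never leads to exit. There are two cases.

*Natural deviations: $y\ge x$.* Put $w=(1-x)-(1+\theta)(1-y)\le1$. The top signal yields at most $\delta(y-\kappa x)$. Since $\kappa(1+\theta)=\kappa/\lambda_1<1$,

$$y-\kappa x=1-\kappa+\kappa w-(1-y)\bigl(1-\kappa(1+\theta)\bigr)\le1-\kappa+\kappa w.$$

A warning has ratio at most $1$. It leads to a sale exactly when $q>(1+\theta)p$, which by (6) means $z<w$. Each sale costs at least $k_1$ per unit of $P$-mass, because $p\ge1$. By (14), the sender obtains at most

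$$\delta(1-\kappa+\kappa w)-\delta\kappa(w-v)=U.$$

*Perverse deviations: $y<x$.* The top signal has ratio below $1$ and yields at most $0$. A warning has $p\le1+t$ and $q\ge1$, so it yields at most $1-\kappa+t$ per unit of $P$-mass. The total is at most $(1-\kappa)P(W)+D$, which is at most $U$ by (13). ∎

When $\lambda_0=k_0=0$, conditions (8) and (12) coincide. This gives an exact count.

**Theorem 3.1.** *Consider a three-action rating game with $k_0=0$, and put*

$$K_n=\frac{\kappa\bigl[(1-\kappa)b+\theta L_n\bigr]}{1-\kappa b},\qquad\text{so that}\qquad 1>K_1>K_2>\cdots\to K_\infty>0.$$

1. *With $N<\infty$ signals, an influential equilibrium exists if and only if $N\ge3$ and $k_1\ge K_{N-2}$.*
2. *With $S=[0,1]$, an influential equilibrium exists if and only if $k_1\ge K_\infty$.*
3. *If $k_1=K_\infty$, there is no influential equilibrium with finitely or countably many signals.*

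*As $k_1\downarrow K_\infty$, the least sufficient number of signals is asymptotic to*

$$\frac{\kappa\theta(\ln v)^2}{2(1-\kappa b)}\cdot\frac1{k_1-K_\infty}.$$

*Proof.* Both (8) and (12) read $k_1\ge K_n$, so parts 1–3 follow from Propositions 2 and 3. The last claim follows from part 1 and $L_n-L_\infty\sim(\ln v)^2/(2n)$. ∎

For example, let $\lambda_1=1/2$, $b=1/10$ and $\kappa=1/5$, so that $K_n=(0.08+L_n)/4.9$. Then three signals are needed at $k_1=0.04$, nine at $k_1=0.038$, and more than 800 at $k_1=0.03783$. Once enough signals are available, there is an equilibrium in which the receiver buys with probability at least $1/7$ in the good state.

### 3.3 Comparing Equilibrium Outcomes Across Signal Spaces

Theorem 3.1 assumes that the sender is exactly indifferent between selling and holding in the bad state. Moreover, full revelation is optimal for an unmediated sender in those games, so the receiver has nothing to gain from a mediator. Neither feature is essential.

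We regard a game as a point in Euclidean space, with the prior and all the utilities $\tilde u^i(\omega,a)$ as coordinates. The *value of full information* is the receiver's net payoff when she observes the state. A *BP outcome* is the outcome of an experiment that is optimal for the sender when there is no mediator.

**Theorem 3.2.** *Let $N\ge3$ and $|A|\in\{3,4\}$. There is a nonempty open set of two-state games that have an influential equilibrium if and only if $|S|\ge N$. For $|A|=4$, the set can be chosen so that the receiver's share of the value of full information is*

- *less than $1\%$ in every BP outcome,*
- *zero in every MP equilibrium with fewer than $N$ signals, and*
- *more than $11\%$ in some MP equilibrium with $N$ signals.*

*Proof.* Put $n=N-2$. Choose $\lambda_1$, $\lambda_2$ and $b$ in the interiors of their ranges, and choose $r_0,r_1<0.01$. Pick $\chi>b+\theta L_n$, with $\chi<b+\theta L_{n-1}$ if $n\ge2$. For small $\eta>0$, set

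$$\kappa=\eta,\qquad k_1=\chi\eta,\qquad k_0=\eta^2,$$

and set $\lambda_0=2\eta$ if $|A|=4$.

Divide (8) and (12) by $\eta$ and let $\eta\to0$. For each index $j$, both conditions tend to $b+\theta L_j\le\chi$. So for small $\eta$, (12) holds strictly at $n$ and (8) fails at every smaller index. Propositions 2 and 3 show that an influential equilibrium exists exactly when $|S|\ge N$.

Fix such an $\eta$. After rescaling each player's payoffs, every nearby game has the form in Definition 2, with parameters that depend continuously on the game. All parameters are interior to their ranges, and all the inequalities used are strict. The conclusion therefore holds on a neighborhood. For $|A|=4$, we take the neighborhood small enough that $\lambda_0>\kappa$ and $r_0,r_1<0.01$ throughout.

It remains to compare the receiver's payoffs when $|A|=4$. The value of full information is $1+r$, where $r=r_1\lambda_1+r_0\lambda_0<0.01$.

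Without a mediator, the sender's payoff is $1-\kappa-\Lambda$. Here $\Lambda$ is the sum, over the signals that do not lead to buying, of $p-\kappa q$ minus his payoff from that signal. Every term is positive. For hold and sell signals this is because the ratio is at least $\lambda_0>\kappa$, and for exit signals it is because $d_0>\kappa$.

Suppose that the buy pool has ratio above $\lambda_2$. The sender can then merge it into one signal and add to it a small fraction of every other signal. This preserves the receiver's responses and lowers $\Lambda$. Hence, in a BP outcome, every buy signal has ratio $\lambda_2$ and gives the receiver zero. Every other signal gives her at most $rq$, so she obtains at most $r<0.01$.

With fewer than $N$ signals she obtains zero, by Observation 1. In the equilibrium of Proposition 3 she obtains

$$\delta(1-\lambda_2b)\ge0.832/7>0.11\,(1+r).\qquad∎$$

We next show that, with two states, the third action cannot be dispensed with.

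**Theorem 3.3.** *Suppose that there are two states and two actions. If an influential equilibrium exists for some $E$ and $S$, then one exists with $|E|=|S|=2$.*

*Proof.* Call the non-default action *approval*. After relabeling the states, the receiver's rule takes one of two forms. Either she approves at ratios at least $\lambda\in(1,\infty]$ (the *closed* rule), or she approves at ratios above $\lambda\in[1,\infty)$ (the *open* rule).

Put $V=(0,1)$ and $T=(1/\lambda,1)$. Under any strategies, the pool of approved signals lies in the triangle $\Delta$ with vertices $0$, $V$ and $T$. Let $g$ and $m$ be the linear forms that give the sender's and the mediator's payoffs from approval. Under the open rule, tie-breaking implies $g(T)\le0$.

Let $Y\ne0$ be the approved pool in the given equilibrium $(X,\Sigma)$. By Observation 1, $g(Y)\ge0$ and $m(Y)\ge0$. Hence $\max\{g(V),g(T)\}\ge0$ and $\max\{m(V),m(T)\}\ge0$.

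*Case 1: $g(T)>g(V)$.* Then $T$ maximizes $g$ on $\Delta$. The rule is closed, since otherwise $g(T)=0>g(V)$, which would give $g(Y)<0$.

Suppose that $m(T)\ge0$. Let the sender use the realizations $T$ and $(1,1)-T$, and let the mediator pass them on unchanged. The sender obtains his maximum. The mediator can only produce approved pools $\gamma T$ with $\gamma\in[0,1]$. This is an equilibrium of the required kind.

We show that $m(T)<0$ is impossible. It implies that $m(V)\ge0$, that $Y$ is not a multiple of $T$, and that $m$ is negative at all ratios up to $\lambda$. Take a realization $e^-$ with ratio below $1$. It is never approved, since the mediator would gain by moving it out of the approved pool.

Let $e^+\in E$ maximize the probability of approval, and call that probability $\delta$. Then $Y/\delta\in\Delta$, and so $g(Y)<\delta g(T)$. Let the sender produce $e^+$ with probabilities $T$ and $e^-$ otherwise. No signal now has ratio above $\lambda$. The formerly approved signals have ratio exactly $\lambda$ and pool to $\delta T$. He obtains at least $\delta g(T)$, a contradiction.

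*Case 2: $g(V)\ge g(T)$.* Then $V$ maximizes $g$ on $\Delta$. If $m(V)\ge m(T)$, full revelation gives both players their maxima and is an equilibrium.

So assume that $m(T)>m(V)$. Then $m(T)\ge0$, and $m$ is positive at all ratios below $\lambda$. If $Y$ had ratio above $\lambda$, the mediator would gain by adding to it a small fraction of the unapproved pool. Hence $Y=\gamma T$ for some $\gamma\in(0,1]$, the rule is closed, and $g(T)\ge0$.

Consider a fully revealing experiment, together with a garbling that sends $s_1$ with probabilities $\alpha T$ and $s_2$ otherwise. After any deviation by the sender, $s_1$ lies in $[\alpha/\lambda,\alpha]^2$. It is therefore approved only if it equals $\alpha T$.

If $m(T)=0$, take $\alpha>0$ so small that $(1-\alpha/\lambda)/(1-\alpha)<\lambda$. Then $s_2$ is never approved, whatever the sender does. Both players are best responding.

If $m(T)>0$, take $\alpha=1$, so that the mediator obtains her maximum. After any deviation by the sender, at most one signal is approved, and $s_2$ lies in $[0,1-1/\lambda]^2$. The profile is thus an equilibrium provided that

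$$g(T)\ge(1-1/\lambda)\,g(V).\tag{15}$$

To prove (15), return to $(X,\Sigma)$ and take a realization $e^+$ with ratio at least $\lambda$. It is always approved. Otherwise the mediator could take a little of its unapproved mass, dilute it to ratio $\lambda$ with a little of the unapproved pool, and add the result to $Y$. She would gain a positive multiple of $m(T)$.

Let the sender produce $e^+$ in state $0$ and use $X_0$ in state $1$. The formerly unapproved signals now reveal state $1$, and have probability $1-\gamma/\lambda$ in that state. Since $g\ge0$ on $\Delta$, he obtains at least $(1-\gamma/\lambda)g(V)$. Hence

$$g(T)\ge\gamma g(T)\ge(1-\gamma/\lambda)\,g(V)\ge(1-1/\lambda)\,g(V),$$

which is (15). ∎

### 3.4 Interpretation of the Logarithm

A subset of Euclidean space is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use two standard facts (Bochnak, Coste and Roy, 1998, Chapter 2). First, by the Tarski–Seidenberg theorem, quantifying over finitely many real variables preserves this property. Second, the graph of a semialgebraic function of one variable lies in the zero set of a nonzero polynomial.

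**Theorem 3.4.** *The set of two-state, three-action games that have an influential equilibrium for some finite $E$ and $S$ is not semialgebraic. The same is true with $S=[0,1]$ in place of finite $S$.*

*Proof.* Consider the games of Theorem 3.1 with a uniform prior, and fix all parameters other than $b$ and $k_1$. The utilities are rational functions of $(b,k_1)$. If the set in question were semialgebraic, so would be its preimage in $[0.08,0.12]\times(0,1]$. That preimage is $\{k_1>K_\infty(b)\}$ for finite $S$, and $\{k_1\ge K_\infty(b)\}$ for $S=[0,1]$.

In either case its lower boundary $K_\infty(b)$ would be a semialgebraic function. By the formula for $K_\infty$, so would be $\ln v$ on $[0.88,0.92]$. Some nonzero polynomial $H$ would then satisfy $H(v,\ln v)=0$ on this interval. By analyticity, $H(e^u,u)=0$ for all real $u$. This is impossible, because the term with the highest power of $e^u$ dominates as $u\to\infty$. ∎

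With finitely many actions, the players' indirect utilities are semialgebraic in beliefs and payoffs. So are their concavifications over intervals, and so are the conditions defining the coincident beliefs and convex basins in Kosenko's proposed characterization. Any finite formula built from these objects, polynomial inequalities and finitely many beliefs therefore defines a semialgebraic set of games. By Theorem 3.4, no such formula says exactly when influence is possible with an unrestricted number of signals.

## 4 Concluding Remarks: Limits to a Characterization of Equilibrium Outcomes

No finite signal space is large enough for all mediated persuasion games with two states and three actions. A characterization for a fixed number of signals remains possible. It must change with that number, however, since each added signal makes influence possible on a new open set of games. With four actions, one more grade can decide whether the receiver can gain from having a mediator.

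A bounded amount of randomization by the mediator does not remove the difficulty. Suppose that the sender plays a pure strategy and the mediator mixes over $j$ garblings. The receiver sees which garbling is drawn, so the lottery acts as one garbling with $j|S|$ signals. Propositions 1 and 2 use only two-signal deviations by the mediator, and so the lower bound applies to $j|S|$.

We leave three questions open. We do not know what happens when the sender also randomizes. We have not treated the canonical class, in which the sender's utility is a monotone step function of the belief. And although each finite requirement $N\ge3$ holds on an open set, our games that need a continuum lie on a boundary. We do not know whether infinitely many signals can be necessary on an open set of games.

## References

Arieli, I., Y. Babichenko and F. Sandomirskiy (2022). "Bayesian Persuasion with Mediators." arXiv:2203.04285.

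Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Kamenica, E. and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101, 2590–2615.

Koessler, F., M. Laclau and T. Tomala (2022). "Interactive Information Design." *Mathematics of Operations Research* 47.

Kosenko, A. (2020). "Mediated Persuasion." arXiv:2012.00098.

Le Treust, M. and T. Tomala (2019). "Persuasion with Limited Communication Capacity." *Journal of Economic Theory* 184.

Perez-Richet, E. and V. Skreta (2018). "Test Design under Falsification." Working paper, October 2018.

Perez-Richet, E. and V. Skreta (2022). "Test Design under Falsification." *Econometrica* 90, 1109–1142.

Tsakas, E. and N. Tsakas (2021). "Noisy Persuasion." *Games and Economic Behavior* 130.
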